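# Volume doubling of approximate solution sets with three criteria holds in convex vector optimization but can fail for concave vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hölder estimates in the Hausdorff distance do not tell how many approximate solutions survive a perturbation. For continuous data on a fixed convex body in $\mathbb R^n$, we ask whether a fixed fraction of the weak $\varepsilon$-solutions, measured by volume, survives every perturbation of size $\varepsilon/2$. This amounts to a doubling inequality for the volume of the approximate solution set. For convex vector optimization we prove the inequality, with a constant depending only on $n$, for every ordering cone in dimension three and for four Pareto objectives. For $m>4$ Pareto objectives we prove it up to a factor of order $\log^{m-4}(1/\varepsilon)$. For concave–convexlike equilibrium problems with solvable scalarizations, it holds with two criteria but fails for a single planar problem ordered by the three-dimensional second-order cone. The doubling ratio of that problem grows like $\log(1/\varepsilon)$ along a sequence of tolerances, which is the largest possible order in the plane.

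**Key words:** Vector equilibrium problem, approximate solution, volume doubling, planar graph, Perron tree

## INTRODUCTION

Quantitative stability of approximate solutions to equilibrium problems is usually measured in the Hausdorff distance. Under concavity assumptions, Hölder and Lipschitz estimates were obtained for scalar problems in [1, 8] and for vector problems in [2]. Dai, Duy and Tam [4] replace cone-concavity by cone-lower level quasiconcavity, imposed jointly on the decision and the tolerance. Their proof contracts each scalarized solution set towards an exact solution and then takes the union over all scalarizations.

A Hausdorff estimate passes to such a union without loss. It does not show that a typical approximate solution remains one after a perturbation, since two nearby thin sets may barely overlap. Under the hypothesis of [4] the solution sets are convex, and a fixed fraction of their volume does survive (Proposition 2.4). Under cone-concavity they need not be convex. Their convex pieces are then contracted towards different centres, and the contracted pieces may overlap much more than the original ones.

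The aim of this paper is to find out when a fixed fraction survives in this case. For convex vector optimization, it does for every cone in dimension three and for four Pareto objectives (Theorems 3.1 and 3.2). For concave–convexlike equilibrium problems with solvable scalarizations, it does with two criteria but can fail with three (Theorem 3.3), and we find the exact order of the worst failure in the plane (Theorem 3.4). We know of no earlier result on this question for three or more criteria.

The positive results combine a Vitali selection with planarity. Bounding a union through the faces of a polyhedron goes back to Naiman and Wynn [9], and graphs that connect the sets through each point were used for $\varepsilon$-nets by Pyrga and Ray [10]. The exponential change of coordinates in Theorem 3.2 is a known device; see [3]. The counterexample uses the Perron tree in the binary form found in Keich [7], together with the disjointness of its prolongations exploited by Fefferman [5]. Our task there is to realize such trees as solution sets with only three criteria, while keeping every scalarization solvable.

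Section 2 states the problem and proves a covering lemma. Section 3 contains the main results.

## PRELIMINARIES

Throughout, $|A|$ is the Lebesgue measure of $A\subset\mathbb R^n$, and logarithms are to base 2. A convex body is a compact convex set with nonempty interior. For a convex body $A$ and $t\ge1$, put
$$A^{[t]}:=A+t(A-A).$$
Since $0\in\operatorname{int}(A-A)$, we have
$$z+t(A-z)\subset A+(t-1)(A-A)\subset\operatorname{int}A^{[t]}\qquad(z\in A).\tag{1}$$

Let $K\subset\mathbb R^n$ be a convex body, $Y$ a normed space, $C\subset Y$ a pointed closed convex cone, and $e\in\operatorname{int}C$. The number of criteria is $\dim Y$. For a continuous map $f:K\times K\to Y$, consider the problem

**(WEP)** Find $\bar x\in K$ such that $f(\bar x,y)\notin-\operatorname{int}C$ for all $y\in K$.

As in [4], let $C^*$ be the dual cone, $B_e^*:=\{\xi\in C^*:\langle\xi,e\rangle=1\}$, and
$$S(\varepsilon):=\{x\in K: f(x,y)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K\},$$
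$$S_\xi(\varepsilon):=\{x\in K:\langle\xi,f(x,y)\rangle+\varepsilon\ge0\ \ \forall y\in K\}.$$
These sets are compact. We fix $R\ge0$ with $f(K\times K)+Re\subset C$.

**Definition 2.1.** A map $\varphi$ from a convex set $\Omega$ to $Y$ is

(a) *$C$-convex* if $\lambda\varphi(x)+(1-\lambda)\varphi(x')-\varphi(\lambda x+(1-\lambda)x')\in C$ for all $x,x'\in\Omega$ and $\lambda\in[0,1]$, and *$C$-concave* if $-\varphi$ is $C$-convex;

(b) *$C$-convexlike* if $\varphi(\Omega)+C$ is convex;

(c) *$C$-lower level quasiconcave* if $\{x:\varphi(x)\notin-\operatorname{int}C\}$ is convex (see [4, Lemma 2.4]).

We use the following assumptions.

- **(H1)** $f(\cdot,y)$ is $C$-concave for each $y\in K$.
- **(H2)** $f(x,\cdot)$ is $C$-convexlike for each $x\in K$.
- **(H3)** $S_\xi(0)\ne\emptyset$ for each $\xi\in B_e^*$.

All three hold for the convex vector optimization problem **(VOP)**, in which $f(x,y)=g(y)-g(x)$ with $g:K\to Y$ continuous and $C$-convex.

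**Definition 2.2.** The map $S$ is *volume doubling* with constant $D$ if $|S(2\varepsilon)|\le D|S(\varepsilon)|$ for all $\varepsilon>0$.

This is a stability property. If $\tilde f-f+\frac\varepsilon2e$ takes values in $C$, then every point of $S(\varepsilon/2)$ is an $\varepsilon$-solution for $\tilde f$. For $\tilde f=f-\frac\varepsilon2e$ there are no others. Thus $|S(\varepsilon/2)|/|S(\varepsilon)|$ is exactly the fraction of $S(\varepsilon)$ that survives the worst perturbation of size $\varepsilon/2$. For data that are Hölder in a parameter $\mu$ as in [4], this covers all changes with $h\|\mu_1-\mu_2\|^\beta\le\varepsilon/2$.

**Lemma 2.3.** *Assume (H1)–(H3). Let $\varepsilon>0$, $t\ge1$, $\xi\in B_e^*$ and $z\in S_\xi(0)$. Then*

(a) *$S(\varepsilon)=\bigcup_{\zeta\in B_e^*}S_\zeta(\varepsilon)$;*

(b) *$S_\xi(\varepsilon)$ is a convex body containing $z+\frac{\varepsilon}{\varepsilon+R}(K-z)$;*

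(c) *$S_\xi(t\varepsilon)\subset z+t(S_\xi(\varepsilon)-z)$.*

*Proof.* Part (a) is the scalarization lemma of [2]; see [4, Lemma 2.7]. The function $x\mapsto\max_y\langle\xi,-f(x,y)\rangle$ is convex, at most $R$ on $K$, and at most $0$ at $z$. Its sublevel sets are the sets $S_\xi(\varepsilon)$, which gives (b) and (c). $\square$

**Proposition 2.4.** *Suppose that $S(0)\neq\emptyset$ and that, for each $y$, the map $(x,\varepsilon)\mapsto f(x,y)+\varepsilon e$ is $C$-lower level quasiconcave on $K\times(0,\infty)$. Then $|S(t\varepsilon)|\le t^n|S(\varepsilon)|$ for all $\varepsilon>0$ and $t\ge1$.*

*Proof.* The graph of $S$ over $(0,\infty)$ is an intersection of convex sets. Hence, for $z\in S(0)$ and $x\in S(t\varepsilon)$, the point $z+(x-z)/t$ lies in $S(\varepsilon+\eta)$ for all $\eta>0$, and so in $S(\varepsilon)$. $\square$

**Example 2.5.** Let $K=[0,1]^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $f(x,y)=y-x$. Then (H1)–(H3) hold, but $S(\varepsilon)=\{x\in K:\min(x_1,x_2)\le\varepsilon\}$ is not convex for $\varepsilon<1$. So $C$-concavity does not imply the hypothesis of Proposition 2.4.

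**Definition 2.6.** A *support* of a finite family of sets is a graph on its members such that, for each point of their union, the members containing that point induce a connected subgraph. An *antichain* is a family in which no member contains another.

Our planar supports come from the following standard fact.

**Lemma 2.7.** *The graph of a polytope of dimension at most three is planar. The vertices in a closed halfspace that meets the polytope induce a connected subgraph.*

*Proof.* Planarity is classical. Write the halfspace as $\{l\ge c\}$ with $l$ linear. From each vertex, an edge path along which $l$ does not decrease leads to the face where $l$ is maximal. The graph of that face is connected. $\square$

**Lemma 2.8.** *Let $\mathcal A$ be a finite family of convex bodies in $\mathbb R^n$ in which every antichain has a planar support. Then, with $\Lambda_n:=2(52n)^n$,*
$$\Big|\bigcup_{A\in\mathcal A}A^{[t]}\Big|\le\Lambda_nt^n\Big|\bigcup_{A\in\mathcal A}A\Big|\qquad(t\ge1).$$

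*Proof.* Go through $\mathcal A$ in order of decreasing volume. Keep $B$ unless $|A\cap B|>|B|/6$ for some $A$ already kept. The kept sets $A_1,\dots,A_J$ satisfy
$$|A_i\cap A_j|\le\tfrac16\min(|A_i|,|A_j|)\qquad(i\ne j).$$
They form an antichain, so they have a planar support, with edge set $E$.

A connected graph on $p$ vertices has at least $p-1$ edges. Therefore
$$\sum_j\mathbf 1_{A_j}\le\mathbf 1_{\bigcup_jA_j}+\sum_{ij\in E}\mathbf 1_{A_i\cap A_j}.$$
A planar graph on $p$ vertices has at most $3p$ edges. Apply this to the subgraph induced by $\{j:|A_j|>s\}$ and integrate over $s>0$. This gives $\sum_{ij\in E}\min(|A_i|,|A_j|)\le3\sum_j|A_j|$. Integrating the previous display now yields
$$\sum_j|A_j|\le2\Big|\bigcup_jA_j\Big|.\tag{2}$$

Each $B\in\mathcal A$ has a kept set $A_j$ such that $D:=A_j\cap B$ satisfies $|D|>|B|/6$. For a unit vector $u$, let $l_u$ denote the length of a longest chord parallel to $u$, and let $P_u$ be the projection onto $u^\perp$. Chord length is a concave function on $P_uB$, so
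$$\tfrac1n\,l_u(B)\operatorname{vol}_{n-1}(P_uB)\le|B|\le6|D|\le6\,l_u(D)\operatorname{vol}_{n-1}(P_uB).$$
Thus $l_u(B)\le6n\,l_u(A_j)$ for all $u$, that is, $B-B\subset6n(A_j-A_j)$. Fix $a_j\in A_j$. Since $B$ meets $A_j$,
$$B^{[t]}\subset A_j+(t+1)(B-B)\subset a_j+13nt(A_j-A_j).$$
The Rogers–Shephard inequality [11] states that $|A_j-A_j|\le\binom{2n}n|A_j|$, which is at most $4^n|A_j|$. Summing over $j$ and using (2) completes the proof. $\square$

The last tool is Strömberg's weak type $(2,2)$ inequality, applied to an indicator function.

**Lemma 2.9.** (See [12], and [6] for arbitrary directions.) *Let $N\ge2$, $\alpha>0$, and let $E\subset\mathbb R^2$ be measurable. Consider the rectangles $P$ with $|P\cap E|\ge\alpha|P|$ that have a side at an angle in $\frac\pi N\mathbb Z$ to the first axis. Their union has area at most $c\alpha^{-2}|E|\log N$, where $c$ is an absolute constant.*

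## VOLUME STABILITY OF APPROXIMATE SOLUTION MAPS

We begin with the cases in which the scalarized solution sets themselves have planar supports.

**Theorem 3.1.** *Suppose that either*

(i) *(WEP) satisfies (H1)–(H3) and $\dim Y\le2$; or*

(ii) *the problem is (VOP) and $\dim Y\le3$.*

*Then $|S(t\varepsilon)|\le\Lambda_n(2t)^n|S(\varepsilon)|$ for all $\varepsilon>0$ and $t\ge1$.*

*Proof.* Choose a strictly concave function $q:B_e^*\to[\frac12,1]$ and put $A_\xi:=S_\xi(q(\xi)\varepsilon)\subset S(\varepsilon)$. By Lemma 2.3 and (1), the interiors of the sets $A_\xi^{[2t]}$ cover the compact set $S(t\varepsilon)$. Take a finite subcover. By Lemma 2.8, it suffices to find a planar support for $A_{\xi_1},\dots,A_{\xi_J}$ whenever the $\xi_j$ are distinct.

*Case (i).* Here $B_e^*$ is a segment, and $\{\xi:x\in A_\xi\}$ is convex for every $x$. The path joining the $\xi_j$ in their natural order is a support.

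*Case (ii).* The function $c(\xi):=\min_{y\in K}\langle\xi,g(y)\rangle+q(\xi)\varepsilon$ is strictly concave. Hence the points $(\xi_j,c(\xi_j))$ are the vertices of a polytope. This polytope lies in the affine space $\{\xi:\langle\xi,e\rangle=1\}\times\mathbb R$, of dimension at most three. For $x\in K$,
$$x\in A_{\xi_j}\iff\langle\xi_j,g(x)\rangle\le c(\xi_j).$$
The sets containing $x$ therefore correspond to the vertices in a closed halfspace, and Lemma 2.7 applies. $\square$

For the Pareto cone, slicing the objective space handles one more criterion at no cost, and each further criterion at the cost of a logarithm.

**Theorem 3.2.** *Consider (VOP) with $C=\mathbb R^m_+$, $m\ge4$ and $e=(1,\dots,1)$. There is a constant $c_{n,m}$, depending only on $n$ and $m$, such that*
$$|S(t\varepsilon)|\le c_{n,m}\,t^n\big(\log(2+R/\varepsilon)\big)^{m-4}|S(\varepsilon)|\qquad(\varepsilon>0,\ t\ge1).$$
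*In particular, for $m=4$ the map $S$ is volume doubling with a constant depending only on $n$.*

*Proof.* Inequalities between vectors are componentwise. Each $g_i$ has oscillation at most $R$. Put $L:=\lceil\log(1+R/\varepsilon)\rceil$.

**Step 1. We attach a convex body to each $x\in S(t\varepsilon)$.** Let
$$\gamma:=\max_{y\in K}\min_i\,(g_i(x)-g_i(y))\in[0,t\varepsilon].$$
Let $z$ be a maximizer and $v:=g(x)-\gamma e$. Then $g(z)\le v$, and the convex set $g(K)+C$ misses $v-\operatorname{int}C$. By separation, there is $\xi\in B_e^*$ with
$$\langle\xi,v\rangle\le\langle\xi,g(y)\rangle\qquad(y\in K).\tag{3}$$

Choose $i_0$ with $\xi_{i_0}\ge1/m$, and a set $I$ of $m-3$ indices containing $i_0$. Put $k_{i_0}:=0$. For the other $i\in I$, let $k_i$ be the largest $k\in\{0,\dots,L\}$ with $\xi_i\le2^{-k}$. For $i\in I$, put $\eta_i:=2^{k_i}\varepsilon/(2m)$, and let $\hat v_i$ be the least integer multiple of $\eta_i$ that is at least $v_i+\varepsilon/2$. For $i\notin I$, put $\hat v_i:=v_i+\varepsilon/2$. Then
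$$\hat v\ge v+\tfrac\varepsilon2e,\qquad\langle\xi,\hat v-v\rangle\le\varepsilon.\tag{4}$$

Define $A_x:=\{y\in K:g(y)\le\hat v\}$. It contains a neighbourhood of $z$ in $K$, so it is a convex body. By (3) and (4), $A_x\subset S_\xi(\varepsilon)\subset S(\varepsilon)$. By convexity of $g$, it contains $z+(x-z)/(2t)$, so $x\in\operatorname{int}A_x^{[2t]}$ by (1).

Select finitely many $A_x$ whose enlargements $A_x^{[2t]}$ cover $S(t\varepsilon)$. Give each the *label* $\big(I,(k_i)_{i\in I},(\hat v_i)_{i\in I}\big)$.

**Step 2. Few labels occur at any point.** Let $y\in A_x$ and $i\in I$. We claim that
$$0\le\hat v_i-g_i(y)\le2m^2\eta_i.$$
By (3) and (4), $\xi_i(\hat v_i-g_i(y))\le\langle\xi,\hat v-g(y)\rangle\le\varepsilon$. There are three cases.

- If $i=i_0$, the difference is at most $m\varepsilon=2m^2\eta_i$.
- If $i\ne i_0$ and $k_i<L$, then $\xi_i>2^{-k_i-1}$, and the difference is at most $4m\eta_i$.
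- If $k_i=L$, then $v_i\le g_i(x)$ bounds the difference by $R+\varepsilon/2+\eta_i\le(2m+1)\eta_i$.

This proves the claim. Since $\hat v_i\in\eta_i\mathbb Z$, the selected sets containing a given point carry at most
$$N:=m\tbinom m3(L+1)^{m-4}(2m^2+1)^{m-3}$$
different labels.

**Step 3. Lemma 2.8 applies to each label.** Let $A_1,\dots,A_J$ be an antichain with a common label, and number the indices outside $I$ as $1,2,3$. There are a set $K'$ and vectors $w^j\in\mathbb R^3$ with
$$A_j=\{y\in K':g_i(y)\le w_i^j,\ i=1,2,3\}.$$
Put $r_i(a):=\#\{j:w_i^j<a\}$ and $p^j:=(4^{-r_i(w_i^j)})_{i=1}^3$. The inequality $a\le w_i^j$ is equivalent to $r_i(a)\le r_i(w_i^j)$. Hence, for $u\in\mathbb R^3$,
$$u\le w^j\iff\sum_{i=1}^34^{r_i(u_i)}p_i^j\le3.$$
For $u=w^l$, this halfspace contains $p^l$ and no other $p^j$, because the family is an antichain. So the $p^j$ are the vertices of a polytope. Taking $u=(g_1(y),g_2(y),g_3(y))$, we see from Lemma 2.7 that its graph is a planar support.

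Let $U_\lambda$ be the union of the selected sets with label $\lambda$. Lemma 2.8 and Step 2 give
$$|S(t\varepsilon)|\le\Lambda_n(2t)^n\sum_\lambda|U_\lambda|\le\Lambda_n(2t)^nN|S(\varepsilon)|.$$
Since $L+1\le3\log(2+R/\varepsilon)$, the proof is complete. $\square$

We now show that Theorem 3.1(ii) does not extend to equilibrium problems, even with a constant that depends on the data.

**Theorem 3.3.** *Let $K=[0,1]^2$, let $C$ be the three-dimensional second-order cone, and let $e\in\operatorname{int}C$ lie on its axis. There is a Hölder continuous map $f$, affine in $x$ and satisfying (H1)–(H3) with $R=1$, and there is a sequence $\varepsilon_k\downarrow0$ such that*
$$|S(t\varepsilon_k)|\ge\frac{(t-1)^2}{150}\,\log\frac1{\varepsilon_k}\cdot|S(\varepsilon_k)|\qquad(1<t\le2).$$

*Proof.* Identify $Y$ with the space of polynomials $p(s)=p_0+p_1s+p_2s^2$. Let $C$ consist of those that are nonnegative on $\mathbb R$, and let $e(s)=1+s^2$. In the coordinates $(p_0+p_2,\,p_0-p_2,\,p_1)$, this is the second-order cone with $e$ on its axis.

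**Step 1. The trees.** Let $k$ range over the sequence $k_1=100$, $k_{j+1}=8^{k_j}$. For each such *level* $k$, put
$$\varepsilon_k:=8^{-k},\qquad h:=1/k,\qquad\Delta:=2^{-k}h,\qquad w:=h\Delta,\qquad a_k:=h+2h^2.$$
For $\omega\in\{0,1\}^k$, define
$$\ell_\omega(u)=b_\omega+s_\omega u:=5h^3+h^2u+h\sum_{j=1}^k\omega_j2^{-j}(u-jh^2),$$
$$T_\omega:=\{x:0\le x_1\le2h,\ |x_2-\ell_\omega(x_1)|\le w\}\subset K.$$
Then $3h^3\le b_\omega\le5h^3$. In lexicographic order, the slopes $s_\omega$ are $h^2+i\Delta$ with $0\le i<2^k$.

We will use one inequality twice. Suppose that $c_1\ge\dots\ge c_i\ge0$, and that $\pi<\pi'$ are consecutive words in $\{0,1\}^i$ that first differ at position $j$. Then
$$\sum_{l=1}^i(\pi'_l-\pi_l)2^{-l}c_l=2^{-j}c_j-\sum_{l=j+1}^i2^{-l}c_l\ge2^{-i}c_i.\tag{5}$$

Let $I_k:=(a_{k'},a_k]$, where $k'$ is the next level. This interval contains all slopes of level $k$. For $\sigma\in I_k$, put $\kappa(\sigma):=k\varepsilon_k$ and $b(\sigma):=b_\omega$, where $s_\omega$ is a slope of level $k$ nearest to $\sigma$. Put $b(\sigma):=0$ for $\sigma\le0$ and $b(\sigma):=1$ for $\sigma>a_{k_1}$, with $\kappa(\sigma):=0$ in both cases.

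Call $(x,\sigma)\in K\times\mathbb R$ *marked* if $x=(0,b(\sigma))$, or if $x\in T_\omega$ and $\sigma=s_\omega$ for a word $\omega$ of some level. Write $\beta:=x_2-\sigma x_1$. Levels $l<l'$ satisfy $l'\ge8^l$. So, relative to a fixed level $k$, each marked pair is of one of three kinds:

- **(M1)** $\sigma\in I_k$, and $|\beta-b_\omega|\le w$ for a word $\omega$ of level $k$ whose slope is nearest to $\sigma$;
- **(M2)** $\sigma>a_k$, $\beta\ge2h$ and $\kappa(\sigma)x_1\ge hx_1$;
- **(M3)** $\sigma$, $\beta$ and $x_1$ are all at most $h^4$.

**Step 2. The problem.** Let $\mathcal Q$ be the set of affine maps $\phi:\mathbb R^2\to Y$ such that

- **(Q1)** $|\phi(x)(s)|\le e(s)$ for all $x\in K$ and $s\in\mathbb R$;
- **(Q2)** $\phi(x)(\sigma)\le\kappa(\sigma)x_1e(\sigma)$ for every marked pair $(x,\sigma)$;
- **(Q3)** the coefficient of $s^2$ in $\phi(0,x_2)$ is nonpositive for $0\le x_2\le1$.

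This is a compact convex subset of a nine-dimensional space, and it contains $0$. Compose a Hölder space-filling curve onto a cube containing $\mathcal Q$ with the nearest-point projection. This gives a Hölder surjection $\Phi:[0,1]\to\mathcal Q$. Define
$$f(x,y):=-\Phi(y_1)(x).$$
Then $f$ is Hölder continuous and affine in $x$, the set $f(x,K)$ is convex, and (Q1) allows $R=1$.

To check (H3), take $\xi\in B_e^*$. Suppose first that $c:=\langle\xi,1\rangle>0$. Put $\sigma:=\langle\xi,s\rangle/c$ and $v:=\langle\xi,(s-\sigma)^2\rangle\ge0$. Then $\langle\xi,p\rangle=cp(\sigma)+vp_2$, so (Q2) and (Q3) give $(0,b(\sigma))\in S_\xi(0)$. If $c=0$, the inequalities $\langle\xi,(s-a)^2\rangle\ge0$ for all $a$ force $\langle\xi,s\rangle=0$. Then $\langle\xi,p\rangle=p_2$, and (Q3) gives $(0,0)\in S_\xi(0)$.

From now on the level $k$ is fixed.

**Step 3. The lower bound.** Let $x\in T_\omega$, with $\omega$ of level $k$ and $x_1\le th$. By (Q2), the polynomial $f(x,y)+t\varepsilon_ke$ is nonnegative at $s_\omega$ for every $y$. Hence $x\in S(t\varepsilon_k)$.

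For $h\le u\le2h$, inequality (5) shows that consecutive values $\ell_\omega(u)$ increase by at least $\Delta(u-h)$. As $\Delta(u-h)\le w$, the tubes cover a length of at least $2^k\Delta(u-h)=h(u-h)$ on the line $x_1=u$. Integrating over $[h,th]$ gives
$$|S(t\varepsilon_k)|\ge\tfrac12(t-1)^2h^3.\tag{6}$$

**Step 4. Three kinds of points lie outside $S(\varepsilon_k)$.** To exclude $z\in K$, it suffices to find $\phi\in\mathcal Q$ and $c>\varepsilon_k$ with $\phi(z)-ce\in C$. For $z\in K$ and $a\in[0,1]$, put
$$\psi_{z,a}(x)(s):=(s-a)\big(z_2-x_2-s(z_1-x_1)\big).$$
This map satisfies (Q3), and $|\psi_{z,a}(x)(s)|\le2e(s)$ on $K$. Its value at a marked pair is $(\sigma-a)(z_2-\sigma z_1-\beta)$. Conditions (Q1) and (Q3) are then immediate for the three maps below, so we check only (Q2).

*Case 1: $z_1>h+h^2$.* Take $\phi(x):=k\varepsilon_k(x_1-h^2)e$. Condition (Q2) is clear for (M1). It follows from $k\varepsilon_k\le h$ for (M2), and from $x_1\le h^2$ for (M3). Since $k(z_1-h^2)>1$, the point $z$ is excluded.

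*Case 2: $z_1>h^4$ and $d:=z_2-6h^3-a_kz_1\ge h^3$.* Take
$$\phi(x)(s):=\tfrac h4\Big(z_1\psi_{(0,6h^3),a_k}(x)(s)+d\,x_1(s-h-h^2)\Big).$$
At a marked pair, the first term in parentheses is $z_1(\sigma-a_k)(6h^3-\beta)\le0$. The second vanishes unless $\sigma$ is the slope of a tube. It is nonpositive for (M1) and (M3), and at most $x_1$ for (M2). So (Q2) holds. Moreover,
$$\phi(z)(s)=\tfrac h4\big(z_1^2(s-a_k)^2+dz_1h^2\big)\ge\tfrac{h^{10}}4\big((s-a_k)^2+1\big)\ge\tfrac{h^{10}}{12}e(s),$$
and $h^{10}/12>\varepsilon_k$.

*Case 3: $h^4<z_1<h$ and $z$ lies in a gap.* By this we mean that some midpoint $a$ of two consecutive slopes of level $k$ satisfies, for all $\omega\in\{0,1\}^k$,
$$\ell_\omega(z_1)\le z_2-3w\ \text{ if }s_\omega<a,\qquad\ell_\omega(z_1)\ge z_2+3w\ \text{ if }s_\omega>a.$$
In particular, $5h^3+3w\le z_2\le h$. We claim that every marked pair satisfies
$$\psi_{z,a}(x)(\sigma)\le-w|\sigma-a|.\tag{7}$$

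- For (M1) with $\sigma>a$, the nearest slope satisfies $s_\omega>a$ and $\sigma\ge s_\omega-\Delta/2$. Hence $\beta+\sigma z_1\ge\ell_\omega(z_1)-\frac32w\ge z_2+w$. The case $\sigma<a$ is symmetric, and $\sigma=a$ is trivial.
- For (M2), we have $\sigma>a$ and $\beta+\sigma z_1\ge2h\ge z_2+w$.
- For (M3), we have $\sigma<a$ and $\beta+\sigma z_1\le2h^4\le z_2-w$.

This proves (7). Now take $\phi(x):=\frac14\psi_{z,a}(x)+k^4\varepsilon_kx_1e$. At a marked pair with $x_1=0$, condition (Q2) follows from (7). If $x_1>0$, then $\sigma\in(0,1)$ is the slope of a tube, so $|\sigma-a|\ge\Delta/2$ and
$$\phi(x)(\sigma)\le-\tfrac18k^{-3}4^{-k}+2k^48^{-k}\le0,$$
because $k\ge100$. Thus $\phi\in\mathcal Q$. Finally, $\phi(z)=k^4z_1\varepsilon_ke$ with $k^4z_1>1$, so $z$ is excluded.

**Step 5. The upper bound.** The part of $K$ with $z_1\le h^4$ has area $h^4$. By Cases 1 and 2, the rest of $S(\varepsilon_k)$ satisfies
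$$z_1\le h+h^2,\qquad z_2<7h^3+a_kz_1.\tag{8}$$
The part of (8) with $z_1\ge h$ has area at most $2h^4$.

Fix $z_1\in(h^4,h)$ and put $i:=\lfloor z_1/h^2\rfloor\le k-1$. For $\pi\in\{0,1\}^i$, let
$$P_\pi:=5h^3+h^2z_1+h\sum_{j=1}^i\pi_j2^{-j}(z_1-jh^2).$$
By (5), these numbers are nondecreasing in lexicographic order. If $\omega$ begins with $\pi$, then
$$|\ell_\omega(z_1)-P_\pi|\le h^3\sum_{j>i}2^{-j}(j-i)\le2^{1-i}h^3.$$
So $z$ lies in a gap whenever $z_2$ is between $\min P_\pi$ and $\max P_\pi$ and is more than $2^{1-i}h^3+3w$ away from every $P_\pi$. The values of $z_2$ that remain fall into three sets.

- Those within that distance of some $P_\pi$ have total length at most $4h^3+6\cdot2^{i-k}h^2$.
- Those in $[0,\min P_\pi]$ have length at most $6h^3$.
- Those above $\max P_\pi$ that satisfy (8) have length at most $4h^3+h^2z_1+2^{-i}hz_1\le6h^3$. Here we use $\sum_jj2^{-j}\le2$ and $z_1<(i+1)h^2$.

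Each value of $i$ corresponds to an interval of $z_1$ of length at most $h^2$. Therefore
$$|S(\varepsilon_k)|\le3h^4+16h^4+6h^4\sum_{i<k}2^{i-k}\le25h^4.$$
With (6), this gives $|S(t\varepsilon_k)|\ge\frac k{50}(t-1)^2|S(\varepsilon_k)|$. Since $\log(1/\varepsilon_k)=3k$, the proof is complete. $\square$

The logarithm in Theorem 3.3 is the worst possible loss in the plane, whatever the number of criteria.

**Theorem 3.4.** *Let $n=2$ and assume (H1)–(H3). There is an absolute constant $c$ such that*
$$|S(2\varepsilon)|\le c\log(2+R/\varepsilon)\,|S(\varepsilon)|\qquad(\varepsilon>0).$$

*Proof.* The assertion is affine invariant. By John's theorem, we may assume that $K$ contains a unit disc and has diameter at most $4$. Put $\theta:=\varepsilon/(\varepsilon+R)$ and $N:=\lceil2/\theta\rceil$, and fix $\xi\in B_e^*$.

By Lemma 2.3, the set $A:=S_\xi(2\varepsilon)$ contains a disc of radius $\theta$, and $|A|\le4|S_\xi(\varepsilon)|$. Circumscribe about $A$ a rectangle with one side parallel to a diameter. Its side lengths satisfy $2\theta\le b\le a\le4$ and $ab\le2|A|$.

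The direction of this rectangle is within $\theta$ of an angle in $\frac\pi N\mathbb Z$. So it lies in a rectangle $P$ at that angle, with sides at most $a+\theta b\le2a$ and $b+\theta a\le3b$. Hence
$$|P|\le12|A|\le48|S_\xi(\varepsilon)|\le48|P\cap S(\varepsilon)|.$$
These rectangles cover $S(2\varepsilon)$, and Lemma 2.9 applies with $\alpha=1/48$. $\square$

**Corollary 3.5.** *Let $n,m\ge1$. The map $S$ is volume doubling for every problem in $\mathbb R^n$ that satisfies (H1)–(H3) with $\dim Y=m$, for all choices of $C$ and $e$, if and only if $n=1$ or $m\le2$.*

*Proof.* The case $m\le2$ is Theorem 3.1(i). If $n=1$, Lemma 2.3 shows that the components of $S(\varepsilon)$ are nondegenerate intervals and that their concentric triples cover $S(2\varepsilon)$.

For $n\ge2$ and $m\ge3$, add $n-2$ dummy variables in $[0,1]$ to the problem of Theorem 3.3. Then regard its cone as a section, through the axis, of the second-order cone in $\mathbb R^m$. This preserves (H1)–(H3) and the volume ratios. $\square$

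**Remark 3.6.** By Lemma 2.3, the problem of Theorem 3.3 satisfies the estimate used in [4, Theorem 3.1, Step 1]: for $0<\varepsilon<\varepsilon'$, the Hausdorff distance between $S(\varepsilon)$ and $S(\varepsilon')$ is at most $(1-\varepsilon/\varepsilon')\operatorname{diam}K$. Yet only a fraction $O(1/\log(1/\varepsilon_k))$ of its $2\varepsilon_k$-solutions are $\varepsilon_k$-solutions. By Proposition 2.4, this cannot happen under the hypothesis of [4]. Volume thus separates that hypothesis from $C$-concavity, although both yield the same Hausdorff estimate.

**Remark 3.7.** The space-filling curve in Theorem 3.3 serves only to keep $n=2$. On $K\times\mathcal Q$, a convex body of dimension at most $11$, the map $f((x,\phi),(y,\phi')):=-\phi'(x)$ is affine in each argument. Its approximate solution sets are $S(\varepsilon)\times\mathcal Q$, so it has the same volume ratios.

**Remark 3.8.** We have not optimized the constants, and we leave three questions undecided: whether the logarithm in Theorem 3.2 is needed for $m\ge5$, whether (VOP) is volume doubling for arbitrary cones in dimension at least four, and whether (H1)–(H3) imply volume doubling for a fixed Pareto cone $\mathbb R^m_+$ with $m\ge3$.

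## LIST OF ABBREVIATIONS

WEP: Weak vector equilibrium problem.

VOP: Convex vector optimization problem.
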